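\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\B}{\mathscr{B}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\ind}{\operatorname{ind}}

\title{Minimal Pinned Nodes for Observability of Boolean Networks under Arbitrary State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Lu, Ho and Cao showed that exactly $\mu+\sigma$ vertices must be controlled to turn a marked digraph into a structurally observable graph, where $\mu$ counts defective vertices and $\sigma$ counts defective cycles. We ask how much can be saved if the pinned nodes of a Boolean network, with $n\geq7$ nodes and $h\geq1$ sensors, may use arbitrary state feedback and the closed loop only has to be observable. For pinned sets that contain a sensor node and have at least $\lceil\log_2n\rceil+1$ nodes, a one-step counting condition is proved to be necessary and sufficient. The size threshold is optimal up to an additive constant. Consequently, every dependency graph has a set of $\max\{\mu,\lceil\log_2n\rceil+1\}$ nodes that suffices for all networks on it, with feedback adapted to the dynamics. No set with this property has fewer than $\mu-0.7096h$ nodes, and the asymptotically best lower bound is found for every fixed ratio $h/\mu$. If one feedback must serve all dynamics, then $\mu$ nodes are necessary, and a polynomial-time algorithm uses at most $\mu+\log_2n+O(1)$. For feedback adapted to the dynamics, the minimum is \#P-hard to compute and NP-hard to approximate within $n^{1/2-\varepsilon}$, and our algorithm attains the exponent $1/2$.
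\end{abstract}

\section{Introduction}\label{sec-intro}
A Boolean network with $n$ nodes and $h$ sensors is a system
\begin{equation}\label{eq-bn}
\left\{\begin{aligned}
&x_i[k+1]=f_i((x_j[k])_{j\in\N_i}),~i=1,\dots,n\\
&y_j[k]=x_j[k],~j=1,\dots,h
\end{aligned}\right.
\end{equation}
whose variables take values in $\B=\{0,1\}$. Each $f_i$ depends on all of its listed variables, and is constant if $\N_i=\emptyset$. The {\em dependency graph} $\G$ has vertex set $\V=\{1,\dots,n\}$, and $\N_i$ is the set of in-neighbors of vertex $i$. Vertices $1,\dots,h$ are {\em marked} and the others are {\em simple}. We call $f$ a network {\em on} $\G$. It is {\em observable} if distinct initial states always produce distinct output sequences. Throughout, $h\geq1$ and $n\geq7$.

Pinning control selects a set $\Lambda\subseteq\V$ and functions $g_i:\B^n\to\B$, and produces the closed loop
\begin{equation}\label{eq-pinned}
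x_i[k+1]=\begin{cases}g_i(x[k]),&i\in\Lambda\\ f_i(x[k]),&i\notin\Lambda\end{cases}
\end{equation}
with the same sensors. This is the controller class of \cite{zhu-sog,zhu-sensors}. There a pinned rule is written as $u_i\oplus_if_i$, with a state feedback $u_i$ and a logical operator $\oplus_i$, and taking $\oplus_i$ to be exclusive-or yields every $g_i$.

\begin{definition}
A set $\Lambda$ is {\em feasible} for $f$ if some feedback $g=(g_i)_{i\in\Lambda}$ makes (\ref{eq-pinned}) observable. The least size of a feasible set is denoted by $\pi(f)$.
\end{definition}

\subsection{Background and Motivations}
Observability of (\ref{eq-bn}) was characterized on the state transition graph in \cite{fornasini,laschov}. Weiss and Margaliot found two properties of the dependency graph, called $P_1$ and $P_2$ below, that characterize observable conjunctive networks \cite{weiss-cbn} and are sufficient for all networks \cite{weiss-bcn}. Pinning controllers that enforce these properties were designed in \cite{zhu-sensors}. Zhu, Lu, Ho and Cao \cite{zhu-sog} studied such digraphs as {\em structurally observable graphs} (SOGs). Their main result is that the least number of vertices whose in-neighbors must be changed to obtain an SOG equals
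\begin{equation}\label{eq-source}
\mathrm{N}^\ast_{\G}=|\bar M_{\G}|+|S^2_{\G}|=:\mu+\sigma .
\end{equation}
The vertex set $\bar M_{\G}$ and the cycle set $S^2_{\G}$ are recalled in Section \ref{sec-example}.

Formula (\ref{eq-source}) is optimal when the closed loop has to be an SOG, that is, to remain observable however its rules are chosen. But the rules at the pinned nodes are chosen by the designer, so no robustness with respect to them is needed. This leaves open whether either term of (\ref{eq-source}) is a real obstruction to pinning observability.

The closest work on unrestricted feedback that we know of is by Zhang and Johansson \cite{zhang}. For general logical control networks they give necessary conditions, and they decide whether feedback can enforce observability by a search over controllers. For (\ref{eq-pinned}) there are $2^{|\Lambda|2^n}$ controllers before pruning. The different problem of minimizing the number of sensors was treated in \cite{weiss-cbn,liu,sun}. In particular, Sun, Ching and Akutsu \cite{sun} obtain lower bounds by counting states with a common successor and by counting fixed points. We show that, for pinning control, the first kind of count is the only obstruction once logarithmically many nodes, including a sensor node, are pinned.

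\subsection{Contributions of This Paper}
Let $\lambda(n)$ be the least integer $m\geq4$ with $2^m-m\geq n$. Then $\log_2n\leq\lambda(n)\leq\lceil\log_2n\rceil+1$.
\begin{itemize}
\item[(1)] For any Boolean network, a set of at least $\lambda(n)$ nodes containing a marked vertex is feasible if and only if it passes a one-step counting test (Theorem \ref{thm-criterion}). In particular, $\lambda(n)$ pinned nodes suffice for every invertible network, and one such network needs at least $\lambda(n)-1$. Feasibility of such a set for all networks on $\G$ has a purely graph-theoretic criterion (Theorem \ref{thm-graph}).
\item[(2)] The term $\sigma$ can be almost entirely removed. One set of $\max\{\mu,\lambda(n)\}$ nodes is feasible for all networks on $\G$ (Theorem \ref{thm-upper}).
\item[(3)] The term $\mu$ can be reduced only by using several sensors. A set that is feasible for all networks on $\G$ has at least $\mu\Phi(h/\mu)\geq\mu-0.7096h$ nodes, for an explicit convex function $\Phi$. The first bound is asymptotically attained for every fixed ratio $h/\mu$ (Theorem \ref{thm-lower}).
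\item[(4)] If the feedback must be designed from $\G$ alone, then $\mu$ nodes are necessary, and a polynomial-time algorithm uses at most $\mu+\min\{\sigma,\lceil\log_2(n+1)\rceil+4\}$ (Theorem \ref{thm-universal}).
\item[(5)] Unlike (\ref{eq-source}), the minimum considered in (2) and (3) is \#P-hard to compute. It is NP-hard to approximate within $n^{1/2-\varepsilon}$, while the algorithm in (4) has ratio $O(\sqrt n/\log n)$ (Theorem \ref{thm-complexity}).
\end{itemize}

Section \ref{sec-example} recalls the graph notions and treats a motivating example. Section \ref{sec-criteria} gives the two criteria, and Section \ref{sec-minimum} applies them to two minimum pinning problems. Complexity is analyzed in Section \ref{sec-further}, and Section \ref{sec-applications} revisits two applications from \cite{zhu-sog}. The proof of Theorem \ref{thm-criterion} is in the Appendix.

{\bf Notations:}
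\begin{itemize}
\item[(1)] $\log$: the logarithm to base $2$;
\item[(2)] $[a,b]_{\mathbb N}$: the integers from $a$ to $b$;
\item[(3)] $x_S$: the restriction of $x\in\B^n$ to $S\subseteq\V$;
\item[(4)] $y(x):=(x_1,\dots,x_h)$;
\item[(5)] $f^\wedge$: the conjunctive network on $\G$, with $f^\wedge_i=\bigwedge_{j\in\N_i}x_j$ if $\N_i\neq\emptyset$ and $f^\wedge_i=0$ otherwise;
\item[(6)] $\ind(H)$: the number of independent sets of an undirected graph $H$, including the empty set.
\end{itemize}

\section{A Motivating Example: Networks of Isolated Loops}\label{sec-example}
We first recall the terms in (\ref{eq-source}).

\begin{definition}[see \cite{weiss-cbn,zhu-sog}]
A simple vertex $v$ has Property $P_1$ if $\N_i=\{v\}$ for some vertex $i$. A cycle $C$ of simple vertices has Property $P_2$ if $\N_i=\{v\}$ for some $v\in C$ and $i\notin C$.
\end{definition}

\begin{definition}[see \cite{weiss-cbn,zhu-sog}]
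A {\em chain} is a path, possibly of one vertex, in which each vertex but the last is the only in-neighbor of the next. An {\em observed path} is a chain whose last vertex is its only marked vertex.
\end{definition}

The set $\bar M_{\G}$ consists of the simple vertices without Property $P_1$. The set $S^2_{\G}$ consists of the cycles of simple vertices that lack Property $P_2$ and in which each vertex is the only in-neighbor of the next. A loop counts as a cycle, and $i=v$ is allowed in Property $P_1$. (Requiring $i\neq v$, as in \cite{weiss-cbn}, does not change the sum $\mu+\sigma$.)

A rule with one variable is the identity or the negation. Hence the sensor at the end of an observed path reveals the whole trajectory of every vertex on that path.

Now consider the {\em loop network}
\begin{equation}\label{eq-loops}
x_i[k+1]=x_i[k],~i=1,\dots,n,\qquad y_1[k]=x_1[k].
\end{equation}
Here $\mu=0$ and $\sigma=n-1$, so (\ref{eq-source}) pins $n-1$ nodes. One could instead use about $\log n$ nodes as a counter, and let the sensor node display the other nodes in turn. No feedback does essentially better.

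\begin{theorem}\label{thm-loops}
If a set of $m$ nodes is feasible for (\ref{eq-loops}), then $2^m+m\geq n$. In particular, $m\geq\lambda(n)-1$.
\end{theorem}
\begin{proof}
The unpinned coordinates never change, so a trajectory visits at most $d=2^m$ states. Thus $x[d]=x[j]$ for some $j\in[0,d-1]_{\mathbb N}$, and the output sequence is determined by $j$ and its first $d$ bits. Observability gives $2^n\leq d\,2^d$, which is the first claim. As $n\geq7$, it forces $m\geq3$. Hence $2^{m+1}-(m+1)\geq2^m+m\geq n$, and $\lambda(n)\leq m+1$.
\end{proof}

\begin{remark}\label{rem-nonlinear}
A logarithmic solution needs nonlinear rules with many variables. If $g$ is affine over $\mathbb F_2$, the closed loop is $x\mapsto Ax+b$, where $A-I$ has at most $m$ nonzero rows. For $m\leq n-2$ there is then a vector $\xi\neq0$ with $A\xi=\xi$ and $\xi_1=0$, so $x$ and $x+\xi$ are indistinguishable. If each $g_i$ reads at most $K$ variables, then $(K+1)m\geq n-1$, because every unpinned simple node must be read by a pinned one.
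\end{remark}

\section{Criteria for Pinning Observability}\label{sec-criteria}
\subsection{Networks with Known Dynamics}
A {\em $\Lambda$-fiber} of $f$ is a nonempty level set of the map
$$x\mapsto\big(y(x),(f_i(x))_{i\notin\Lambda}\big).$$
Let $c_f(\Lambda)$ be the largest size of a $\Lambda$-fiber. Our counting test is
\begin{equation}\label{eq-count}
c_f(\Lambda)\leq2^{|\Lambda|}.
\end{equation}
Its necessity is a special case of \cite[Theorem 3.11]{zhang}, and is analogous to \cite[Proposition 4]{sun}.

\begin{lemma}\label{lem-necessary}
Every feasible set satisfies (\ref{eq-count}). If $\Lambda$ satisfies (\ref{eq-count}), so does every superset of $\Lambda$.
\end{lemma}
\begin{proof}
Two states in one fiber with the same value of $g$ have the same output and the same successor. So $g$ must be injective on each fiber. When a vertex is added to $\Lambda$, each new fiber is a union of at most two old ones.
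\end{proof}

Call $\Lambda$ {\em visible} if it contains a vertex of some observed path of $\G$. Every set containing a marked vertex is visible.

\begin{theorem}\label{thm-criterion}
Let $f$ be any Boolean network, and let $\Lambda$ be visible with $|\Lambda|\geq\lambda(n)$. Then $\Lambda$ is feasible for $f$ if and only if $c_f(\Lambda)\leq2^{|\Lambda|}$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Let $\rho(f)$ be the least size of a set satisfying (\ref{eq-count}).

\begin{corollary}\label{cor-known}
Every Boolean network satisfies
$$\rho(f)\leq\pi(f)\leq\max\{\rho(f)+1,\lambda(n)\}.$$
If $f:\B^n\to\B^n$ is a bijection, then every visible set of $\lambda(n)$ nodes is feasible.
\end{corollary}
\begin{proof}
The lower bound follows from Lemma \ref{lem-necessary}. For the upper bound, add vertex $1$ to a set attaining $\rho(f)$, and enlarge the result to size $\lambda(n)$ if necessary. Then apply Lemma \ref{lem-necessary} and Theorem \ref{thm-criterion}. For a bijection the empty set satisfies (\ref{eq-count}), and hence every set does.
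\end{proof}

\begin{remark}
In the loop network every set satisfies (\ref{eq-count}). A set that is not visible leaves the output constant, and a set with fewer than $\lambda(n)-1$ nodes is infeasible by Theorem \ref{thm-loops}. Thus visibility cannot be dropped from Theorem \ref{thm-criterion}, and its size threshold cannot be lowered by more than one.
\end{remark}

\subsection{All Networks on a Given Digraph}
\begin{definition}
A set $X$ of simple vertices is {\em $\Lambda$-free} if there is no $i\notin\Lambda$ with $\emptyset\neq\N_i\subseteq X$. The number of $\Lambda$-free sets is denoted by $F_{\G}(\Lambda)$.
\end{definition}

A family $\mathcal A\subseteq\B^n$ {\em shatters} $X\subseteq\V$ if $\{x_X:x\in\mathcal A\}=\B^X$. Pajor's form of the Sauer--Shelah lemma states that $\mathcal A$ shatters at least $|\mathcal A|$ sets \cite{pajor,anstee}.

\begin{lemma}\label{lem-pajor}
Every network $f$ on $\G$ satisfies $c_f(\Lambda)\leq F_{\G}(\Lambda)$, and equality holds for $f^\wedge$.
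\end{lemma}
\begin{proof}
Let a $\Lambda$-fiber shatter $X$. Marked coordinates are constant on the fiber, so $X$ consists of simple vertices. If $i\notin\Lambda$ and $\N_i\neq\emptyset$, then $f_i$ is constant on the fiber but not on $\B^{\N_i}$, so $\N_i\not\subseteq X$. Thus $X$ is $\Lambda$-free, and Pajor's lemma gives the inequality. For $f^\wedge$, the indicator vectors of the $\Lambda$-free sets form the fiber over zero.
\end{proof}

Lemma \ref{lem-pajor} and Theorem \ref{thm-criterion} immediately give the following criterion.

\begin{theorem}\label{thm-graph}
For a visible set $\Lambda$ with $|\Lambda|\geq\lambda(n)$, the following are equivalent:
\begin{itemize}
\item[(1)] $\Lambda$ is feasible for every network on $\G$;
\item[(2)] $\Lambda$ is feasible for $f^\wedge$;
\item[(3)] $F_{\G}(\Lambda)\leq2^{|\Lambda|}$.
\end{itemize}
\end{theorem}

\begin{remark}
For $\Lambda=\emptyset$, inequality (3) says exactly that every simple vertex has Property $P_1$. So it extends Property $P_1$ to pinned networks. Property $P_2$ has no counterpart in Theorem \ref{thm-graph}.
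\end{remark}

\section{Minimum Pinning Problems for Marked Digraphs}\label{sec-minimum}
There are two natural structural problems, according to whether the feedback may use the node dynamics.

\begin{problem}\label{prob-adapted}
Given a marked digraph $\G$, find the least size $\pi(\G)$ of a set that is feasible for every network on $\G$.
\end{problem}

\begin{problem}\label{prob-universal}
Given a marked digraph $\G$, find the least size $\pi_{\mathrm u}(\G)$ of a set $\Lambda$ that admits a {\em universal} feedback, meaning a single $g$ that makes (\ref{eq-pinned}) observable for every network on $\G$.
\end{problem}

The solution in \cite{zhu-sog} is universal. Hence every network $f$ on $\G$ satisfies
$$\pi(f)\leq\pi(\G)\leq\pi_{\mathrm u}(\G)\leq\mu+\sigma .$$
Both problems use the following form of the decompositions in \cite{weiss-cbn,zhu-sog}.

\begin{lemma}\label{lem-decomposition}
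In polynomial time, $\V$ can be partitioned into $h$ observed paths, $\mu$ chains of simple vertices that end in $\bar M_{\G}$, and the $\sigma$ cycles of $S^2_{\G}$.
\end{lemma}
\begin{proof}
For each simple $v\notin\bar M_{\G}$, choose $s(v)$ with $\N_{s(v)}=\{v\}$. The map $s$ is injective. So the arcs $(v,s(v))$ split $\V$ into cycles and $h+\mu$ chains of the stated kinds. Every cycle of $S^2_{\G}$ occurs, since the choice of $s$ on it is forced.

If another cycle $C$ occurs, then $\N_i=\{v\}$ for some $v\in C$ and $i\notin C$. Vertex $i$ is not a value of $s$, so it begins a chain. Redefining $s(v)=i$ opens $C$ and attaches it to that chain. Repeat until no such cycle remains.
\end{proof}

\subsection{The Study of Problem \ref{prob-adapted}}
\begin{theorem}\label{thm-upper}
Every marked digraph satisfies $\pi(\G)\leq\max\{\mu,\lambda(n)\}$.
\end{theorem}
\begin{proof}
Let $\Lambda$ consist of the first vertices of $\mu$ of the $h+\mu$ chains in Lemma \ref{lem-decomposition}. If $\mu\geq1$, take one of these chains to be an observed path, so that $\Lambda$ is visible.

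Every simple vertex outside $\bar M_{\G}$ has a successor in the decomposition, and this successor is unpinned. Hence all $\Lambda$-free sets lie in $\bar M_{\G}$, and $F_{\G}(\Lambda)\leq2^\mu$. If $\mu<\lambda(n)$, enlarge $\Lambda$ to a visible set of size $\lambda(n)$. By Lemmas \ref{lem-necessary} and \ref{lem-pajor}, this preserves $F_{\G}(\Lambda)\leq2^{|\Lambda|}$. Now apply Theorem \ref{thm-graph}.
\end{proof}

To see how far below $\mu$ one can go, define for integers $t\geq1$
$$a_t=\frac{\log(t+1)}{t},\qquad\theta_t=a_t+\frac{t-3}{2}.$$
Let $\Phi$ be the piecewise linear function through the points $(\theta_t,a_t)$. The first three are $(0,1)$, $(0.292\ldots,0.792\ldots)$ and $(2/3,2/3)$.

Since $a_t\ln2=\int_0^1(1+st)^{-1}\mathrm ds$, the differences $\delta_t=a_t-a_{t+1}$ are positive and decreasing, with $\delta_1<1/4$. Thus $\theta_{t+1}-\theta_t=1/2-\delta_t>1/4$, and the slopes $-\delta_t/(1/2-\delta_t)$ increase with $t$. So $\Phi$ is defined on $[0,\infty)$ and is positive, decreasing and convex. Its first slope is $-\gamma$, where
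$$\gamma=\frac{\log(4/3)}{\log(3/2)}=0.7095\ldots$$

We use the inequality of Sah, Sawhney, Stoner and Zhao \cite[Theorem 1.4]{sah}. It states that every simple undirected graph $H$ satisfies
\begin{equation}\label{eq-sah}
\ind(H)\geq\prod_{v}(\deg v+2)^{1/(\deg v+1)}.
\end{equation}

\begin{theorem}\label{thm-lower}
(1) Every marked digraph with $\mu\geq1$ satisfies
$$\pi(\G)\geq\pi(f^\wedge)\geq\max\{\mu\,\Phi(h/\mu),\,\log(\mu+1)\}.$$
In particular, $\pi(\G)\geq\mu-\gamma h$.

(2) For every fixed $\theta>0$, there are marked digraphs with $\sigma=0$, $\mu\to\infty$, $h/\mu\to\theta$ and $\pi(\G)/\mu\to\Phi(\theta)$.
\end{theorem}
\begin{proof}
(1) Let $\Lambda$ be feasible for $f^\wedge$, and put $m=|\Lambda|$. Lemmas \ref{lem-necessary} and \ref{lem-pajor} give $F_{\G}(\Lambda)\leq2^m$. The empty set and the singletons in $\bar M_{\G}$ are $\Lambda$-free, so $m\geq\log(\mu+1)$.

Let $U\supseteq\bar M_{\G}$ be the set of simple vertices $v$ such that no $i\notin\Lambda$ has $\N_i=\{v\}$. Let $A$ be the set of $i\notin\Lambda$ with $\emptyset\neq\N_i\subseteq U$. Each $i\in A$ has $|\N_i|\geq2$. The $n-h-|U|$ simple vertices outside $U$ give as many distinct unpinned vertices of in-degree one. These lie outside the disjoint sets $A$ and $\Lambda$, whence
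\begin{equation}\label{eq-budget}
h\geq|A|+m-|U|.
\end{equation}

Form a simple graph $H$ on $U$ by joining two chosen vertices of $\N_i$ for each $i\in A$. It has at most $|A|$ edges, and its independent sets are $\Lambda$-free. Put $t(v)=\deg_Hv+1$. By (\ref{eq-sah}),
$$m\geq\sum_{v\in U}a_{t(v)} .$$
Substituting this and $|A|\geq\sum_{v\in U}(t(v)-1)/2$ into (\ref{eq-budget}) gives
$$h\geq\sum_{v\in U}\theta_{t(v)} .$$
All terms are nonnegative, so both sums may be restricted to $\bar M_{\G}$. Since $a_t=\Phi(\theta_t)$ and $\Phi$ is convex and decreasing,
$$m\geq\mu\,\Phi\Big(\frac1\mu\sum_{v\in\bar M_{\G}}\theta_{t(v)}\Big)\geq\mu\,\Phi(h/\mu).$$
Convexity also gives $\Phi(\theta)\geq1-\gamma\theta$.

(2) Write $\theta=\kappa\theta_t+(1-\kappa)\theta_{t+1}$ with $\kappa\in[0,1]$. Let $H$ be a disjoint union of cliques on $\mu$ vertices. Put $\kappa\mu+O(1)$ vertices in cliques of size $t$, put $(1-\kappa)\mu+O(1)$ in cliques of size $t+1$, and leave the remaining $O(1)$ isolated. Let $e$ be the number of edges. A clique of size $t$ has $t+1$ independent sets, so
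\begin{align*}
m&:=\lceil\log\ind(H)\rceil=\Phi(\theta)\mu+O(1),\\
h&:=e+m-\mu=\theta\mu+O(1).
\end{align*}

For large $\mu$, let $\G$ have the vertices of $H$ as its simple vertices, together with $h$ marked vertices. Then $n=e+m$. Choose a set $\Lambda$ of $m$ vertices containing a marked one, and put $\N_i=\V$ for $i\in\Lambda$. Give the other $e$ vertices the $e$ edges of $H$ as their in-neighbor sets, one edge each.

No vertex has in-degree one. So $\bar M_{\G}$ is the vertex set of $H$, and $\sigma=0$. Also $F_{\G}(\Lambda)=\ind(H)\leq2^m$. Since $m$ grows linearly with $n$, Theorem \ref{thm-graph} gives $\pi(\G)\leq m$ for large $\mu$. Part (1) gives the matching lower bound.
\end{proof}

Taking $\theta\leq\theta_2$ in part (2) shows that the constant $\gamma$ is optimal. Since $\gamma<1$, Theorems \ref{thm-upper} and \ref{thm-lower} give an exact value for a single sensor.

\begin{corollary}
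If $h=1$ and $\mu\geq\lambda(n)$, then $\pi(\G)=\pi(f^\wedge)=\mu$, whatever the value of $\sigma$.
\end{corollary}

\subsection{The Study of Problem \ref{prob-universal}}
The feedback of Theorem \ref{thm-criterion} depends on $f$ and is specified by a table over all $2^n$ states. We now give a universal feedback with a short description.

To {\em link} a chain to an observed path, pin the first vertex of the path so that it copies the last vertex of the chain. This operation, used in \cite{zhu-sog}, costs one pinned node and produces a longer observed path in the closed loop.

Let $p$ be the least prime with $p\geq2\sigma+3$ that divides the length of no cycle in $S^2_{\G}$, and put $r=\lceil\log p\rceil$. A set of $r$ pinned nodes can store an integer $z\in[p-2^r,p-1]_{\mathbb N}$ and update it by
\begin{equation}\label{eq-counter}
z[k+1]=\begin{cases}z[k]+1,&z[k]<p-1\\0,&z[k]=p-1.\end{cases}
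\end{equation}
Given further vertices $w_1,\dots,w_q$ with $q\leq\sigma$, define
\begin{equation}\label{eq-mux}
\varphi(x)=\begin{cases}x_{w_j},&z=2j-1,~j\in[1,q]_{\mathbb N}\\1,&z\in\{p-2,p-1\}\\0,&\text{otherwise.}\end{cases}
\end{equation}

\begin{algorithm}
\caption{Designing a universal feedback.}\label{alg-universal}
\begin{algorithmic}[1]
\Require A marked digraph $\G$
\Ensure A set $\Lambda$ and a universal feedback $g$
\State Compute $p$, $r$ and the partition of Lemma \ref{lem-decomposition}
\State Let $Q$ be the observed path that ends at vertex $1$
\State Link the $\mu$ chains of simple vertices to $Q$ in turn
\If{$\sigma\leq r+2$}
\State Cut each cycle of $S^2_{\G}$ into a chain and link it to $Q$
\Else
\State Choose $r$ vertices forming some whole cycles of $S^2_{\G}$ and at most one proper segment of another
\State Pin these vertices to run (\ref{eq-counter})
\State Link the rest of the partly used cycle, if any, to $Q$
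\State Choose one vertex $w_j$ on each untouched cycle of $S^2_{\G}$
\State Pin the first vertex of $Q$ with the rule (\ref{eq-mux})
\EndIf
\State\Return the pinned vertices and their rules
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-universal}
Every marked digraph satisfies
$$\mu\leq\pi_{\mathrm u}(\G)\leq\mu+\min\{\sigma,\lceil\log(n+1)\rceil+4\}.$$
Algorithm \ref{alg-universal} achieves the upper bound in polynomial time, and its rules are circuits of polynomial size.
\end{theorem}
\begin{proof}
Suppose that $|\Lambda|<\mu$, and fix $g$. Two distinct states $x,x'$ that vanish outside $\bar M_{\G}$ satisfy $g(x)=g(x')$. They have the same output, and they agree on every $\N_i$ of size at most one. If $|\N_i|\geq2$, let $f_i$ be the indicator of a point of $\B^{\N_i}$ other than $x_{\N_i}$ and $x'_{\N_i}$. This function depends on all of its variables. In the resulting closed loop $x$ and $x'$ have the same successor, so $g$ is not universal.

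By Bertrand's postulate there is a prime strictly between $2n+2$ and $4n+4$. Hence $p<4n+4$ and $r\leq\lceil\log(n+1)\rceil+2$. The algorithm pins at most $\mu+\min\{\sigma,r+2\}$ vertices, and the claims on time and circuit size follow as well. In its first branch, observed paths cover the closed loop, which is therefore observable.

In the second branch, fix any network on $\G$. The outputs determine the initial values on all observed paths. They also determine the sequence $\varphi[k]=\varphi(x[k])$ for $k\geq0$. It remains to recover the counter and the untouched cycles.

Since $2q\leq p-3$, we have $\varphi[k]=\varphi[k+1]=1$ exactly when $z[k]=p-2$. The first such time is $p-2-z[0]$ if $z[0]\leq p-2$, and it is $p-1$ if $z[0]=p-1$. This determines $z[0]$ except for the pair $\{-1,p-1\}$, which is separated by $\varphi[0]$.

An untouched cycle of length $\ell$ evolves autonomously by identities and negations. So the sequence $x_{w_j}[k]$ on it has period dividing $2\ell$. By (\ref{eq-mux}), this sequence is known along an infinite arithmetic progression with difference $p$. As $p$ is coprime to $2\ell$, the whole sequence is known. Its first $\ell$ terms give the initial state of the cycle.
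\end{proof}

\begin{remark}
The digraph of the loop network has $\mu=0$ and $\pi_{\mathrm u}(\G)\geq\log n-1$. Thus the logarithmic term in Theorem \ref{thm-universal} is optimal in the worst case, up to an additive constant.
\end{remark}

\section{Further Analysis of the Minimum Pinned Node Number}\label{sec-further}
\subsection{Digraphs That Count Independent Sets}
Let $H$ be a simple undirected graph with $b\geq4$ vertices. Define a marked digraph $\G_H$ with three kinds of vertices:
\begin{itemize}
\item[$\ast$] the vertices of $H$, which are simple and have no in-neighbors;
\item[$\ast$] one marked vertex for each edge of $H$, whose in-neighbors are the ends of that edge;
\item[$\ast$] $b$ isolated marked vertices.
\end{itemize}
This digraph is acyclic and has in-degree at most two. It has $n\leq b^2$ vertices, with $\mu=b$ and $\sigma=0$.

\begin{lemma}\label{lem-gadget}
On $\G_H$, we have $\pi(f^\wedge)=\pi(\G_H)=\lceil\log\ind(H)\rceil$.
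\end{lemma}
\begin{proof}
The independent sets of $H$ are $\Lambda$-free for every $\Lambda$. So Lemmas \ref{lem-necessary} and \ref{lem-pajor} give the lower bound.

Conversely, let $\Lambda$ consist of $\lceil\log\ind(H)\rceil\leq b$ isolated marked vertices, and let $f$ be any network on $\G_H$. Group the assignments to the simple vertices according to the values of the rules at the edge vertices. By Lemma \ref{lem-pajor}, each group has at most $F_{\G_H}(\Lambda)=\ind(H)$ members. Let $g$ write on $\Lambda$ the index of the current assignment within its group. Then $y[0]$ gives the marked coordinates of $x[0]$, and $y[1]$ gives the simple ones.
\end{proof}

\begin{example}
If $H$ is complete, then $\mathrm N^\ast_{\G_H}=\pi_{\mathrm u}(\G_H)=b$, whereas $\pi(\G_H)=\lceil\log(b+1)\rceil$. So the logarithmic bound in Theorem \ref{thm-lower} is attained. On this digraph, knowing the dynamics gives an exponential saving whatever those dynamics are.
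\end{example}

\subsection{Limits of Polynomial-Time Algorithms}
Counting the independent sets of a graph is \#P-complete \cite{valiant}, where it appears as counting the solutions of a monotone 2-CNF formula. For every $\varepsilon>0$, approximating the independence number $\alpha(H)$ of a $b$-vertex graph within $b^{1-\varepsilon}$ is NP-hard \cite{zuckerman}.

\begin{theorem}\label{thm-complexity}
The following hold for both $\pi(\G)$ and $\pi(f^\wedge)$.
\begin{itemize}
\item[(1)] Exact computation is \#P-hard under Turing reductions.
\item[(2)] For every $\varepsilon\in(0,1/2)$, approximation within a factor $n^{1/2-\varepsilon}$ is NP-hard.
\item[(3)] Algorithm \ref{alg-universal} has approximation ratio $O(\sqrt n/\log n)$.
\end{itemize}
Parts (1) and (2) hold even for acyclic digraphs of in-degree at most two.
\end{theorem}
\begin{proof}
(1) By binary search, it suffices to decide whether $\ind(H)\leq s$ for a given $s\in[1,2^b]_{\mathbb N}$. Adding an isolated vertex to a graph doubles its number of independent sets. Adding a vertex adjacent to all others increases that number by one. Starting from the graph with no vertices, we can therefore build $H'$ with $O(b)$ vertices and $\ind(H')=2^b-s+1$.

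Join every vertex of $H$ to every vertex of $H'$. The resulting graph $J$ has $\ind(J)=\ind(H)+2^b-s$. By Lemma \ref{lem-gadget}, $\ind(H)\leq s$ if and only if $\pi(\G_J)\leq b$.

(2) We have $2^{\alpha(H)}\leq\ind(H)\leq(b+1)^{\alpha(H)}$, and hence
$$\alpha(H)\leq\pi(\G_H)\leq\alpha(H)\lceil\log(b+1)\rceil .$$
Since $n\leq b^2$, a factor $n^{1/2-\varepsilon}$ for $\pi(\G_H)$ gives a factor $b^{1-2\varepsilon}\lceil\log(b+1)\rceil$ for $\alpha(H)$. This is at most $b^{1-\varepsilon}$ for large $b$. By Lemma \ref{lem-gadget}, both reductions also apply to $\pi(f^\wedge)$.

(3) It suffices to compare the output with $\pi(f^\wedge)$. Suppose that $\pi(f^\wedge)=0$. Then $\mu=0$ by Theorem \ref{thm-lower}. Also $\sigma=0$, because under $f^\wedge$ a single $1$ placed on a cycle of $S^2_{\G}$ circulates there forever and gives the same outputs as the zero state. So the algorithm pins nothing.

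Otherwise $\pi(f^\wedge)\geq1$, and the additive term in Theorem \ref{thm-universal} contributes $O(\log n)$ to the ratio. It remains to bound $\mu/\pi(f^\wedge)$ by Theorem \ref{thm-lower}. If $1\leq\mu\leq\sqrt n$, this quotient is at most $\mu/\log(\mu+1)$. If $\mu>\sqrt n$, then $h/\mu<\sqrt n\leq\theta_t$ for $t=\lceil2\sqrt n\rceil+3$, so the quotient is at most $1/a_t$. Both bounds are $O(\sqrt n/\log n)$.
\end{proof}

By comparison, formula (\ref{eq-source}) exceeds $\pi(\G)$ by a factor of order $n/\log n$ on the digraph of the loop network.

\section{Applications to Random Digraphs and the T-LGL Network}\label{sec-applications}
\subsection{Random Marked Digraphs}
Let each of the $n^2$ possible arcs be present independently with probability $1/n$, and let $1\leq h=o(n)$. For a fixed vertex $v$, the $n$ events $\N_i=\{v\}$ are independent, and each has probability $n^{-1}(1-1/n)^{n-1}$. So the expectation of $\mu$ is $(\mathrm e^{-1/\mathrm e}+o(1))n$.

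Changing one set $\N_i$ changes $\mu$ by at most one. By the bounded differences inequality, $\mu/n\to\mathrm e^{-1/\mathrm e}$ in probability. Theorems \ref{thm-lower} and \ref{thm-universal} then show that $\pi(f^\wedge)/n$, $\pi(\G)/n$ and $\pi_{\mathrm u}(\G)/n$ all converge in probability to
$$\mathrm e^{-1/\mathrm e}=0.692\ldots$$
This is consistent with the $69.3\%$ found by simulation for sensor placement in \cite{weiss-cbn}. The estimate of about $0.632n$ controlled vertices in \cite{zhu-sog} comes from a lower bound in \cite{weiss-cbn}. For typical conjunctive networks in this model, no state feedback attains it.

\subsection{The T-LGL Survival Signal Network}
Consider the $29$-node model in \cite[Section VI-B]{zhu-sog}, with sensors at nodes $3$, $5$ and $6$. We need only three facts about its printed equations.
\begin{itemize}
\item[$\ast$] The nodes $2$, $3$, $6$, $10$, $11$, $14$, $16$, $19$, $21$, $25$, $26$ copy the nodes $1$, $2$, $4$, $9$, $10$, $11$, $15$, $18$, $20$, $12$, $14$, respectively.
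\item[$\ast$] The twelve variables $x_7,x_8,x_{13},x_{21},\dots,x_{29}$ occur in no rule.
\item[$\ast$] The variables $x_{16},x_{17},x_{19}$ occur only in $f_{15}=x_{11}\vee x_{16}$, $f_{18}=\neg x_{17}\vee(\neg x_1\wedge\neg x_{11})$ and $f_{20}=\neg x_1\wedge x_{19}$.
\end{itemize}
For these equations $\mu=15$, so an SOG needs at least $15$ controlled vertices. (The list of $14$ vertices in \cite{zhu-sog} omits vertex $26$.) We claim that $\pi(f)=14$.

If $x_1=x_{11}=1$, then $x_{16}$, $x_{19}$ and the twelve unused variables affect neither $f(x)$ nor $y(x)$. Hence $c_f(\Lambda)\geq2^{14}$ for every $\Lambda$, and $\pi(f)\geq14$.

Conversely, take the visible set
$$\Lambda=\{4,5,7,8,12,13,17,20,22,23,24,27,28,29\}.$$
On a $\Lambda$-fiber, the three marked variables and the eleven copied variables are constant. If $x_{11}=0$, then $f_{15}$ also fixes $x_{16}$. If $x_{11}=1$, then $f_{18}$ fixes $x_{17}$. So $c_f(\Lambda)\leq2^{14}$. Since $\lambda(29)=6$, Theorem \ref{thm-criterion} shows that $\Lambda$ is feasible.

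\section{Conclusion}
The two terms of the formula $\mu+\sigma$ behave differently once arbitrary state feedback is allowed. The cycle term can always be reduced to at most $\log n+O(1)$, even by a polynomial-time design that sees only the digraph. The vertex term cannot be reduced without knowledge of the dynamics. With that knowledge, the number of nodes needed for all networks on a digraph can fall asymptotically to $\mu\Phi(h/\mu)$ at each fixed ratio $h/\mu$, and no further.

Two questions remain open. Our criteria do not decide feasibility for sets with fewer than $\lambda(n)$ nodes that pass the counting test. Also, we do not know when the feedback of Theorem \ref{thm-criterion} can be realized by circuits of polynomial size.

\section*{Appendix: The Detailed Proof of Theorem \ref{thm-criterion}}
Necessity follows from Lemma \ref{lem-necessary}. For sufficiency we use the standard fact that observability can fail only through merging states or indistinguishable periodic states \cite{fornasini,laschov}. Condition (\ref{eq-count}) lets us separate merging states, so the task is to control all periodic orbits at the same time.

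Viewing states as arcs and exchanging successors comes from the Euler tour and cycle joining constructions of de Bruijn sequences \cite{fredricksen}. Here the multigraph need not be connected or Eulerian, and the dynamics need not be invertible. Giving distinct primitive words to the periodic orbits parallels the periodic point condition in Krieger's embedding theorem \cite{krieger}.

\begin{proof}[Proof of sufficiency]
Put $m=|\Lambda|$ and $d=2^m$. Then $d\geq16$ and $n\leq d-m$. Choose an observed path that meets $\Lambda$, and let $u$ be its last vertex in $\Lambda$. The later vertices of this path are unpinned. Hence, under any feedback, the output sequence determines the sequence $(x_u[k])_{k\geq0}$.

Define a directed multigraph $\Gamma$, with loops allowed. Its vertices, called {\em sites}, are the elements of $\B^{\V\setminus\Lambda}$. Each state $x\in\B^n$ is an arc from the site $x_{\V\setminus\Lambda}$ to the site $(f_i(x))_{i\notin\Lambda}$, and it carries the {\em letter} $x_u$. Exactly $d$ arcs leave each site, half of them with each letter.

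The closed-loop maps (\ref{eq-pinned}) are exactly the maps $T$ that send each arc $x$ to an arc leaving the end of $x$. Call such a map {\em admissible} if it is injective on every $\Lambda$-fiber. If $T(x)=T(x')$, then $x$ and $x'$ end at the same site. So an admissible map satisfies
\begin{equation}\label{eq-admissible}
x\neq x'\text{ and }y(x)=y(x')\ \Longrightarrow\ T(x)\neq T(x').
\end{equation}

A {\em closed trail} is a nonempty closed walk with no repeated arc. Every periodic orbit of $T$ is a closed trail. Call a closed trail {\em saturated} if every closed trail that shares no arc with it also shares no site with it. This property depends only on its set of arcs. Let $K_1,\dots,K_s$ be the strongly connected components of $\Gamma$ that no arc leaves.

\smallskip
{\em Step 1: Each $K_j$ contains a saturated closed trail that uses all $d$ arcs leaving some site.}

Delete the arcs of directed cycles from $K_j$, one cycle at a time, until the remainder is acyclic. Some site $w$ of $K_j$ then has no outgoing arc left, so all $d$ arcs leaving $w$ were deleted. The deleted arcs form a multigraph in which in-degree equals out-degree at every site. Its component containing $w$ therefore has an Euler tour.

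Thus some closed trail uses all arcs leaving $w$. Take a longest one. It lies in $K_j$. It is saturated, since an arc-disjoint closed trail through one of its sites could be spliced into it.

\smallskip
{\em Step 2: There are saturated closed trails $C_j$ in $K_j$ such that distinct arcs of $C_1\cup\dots\cup C_s$ have distinct itineraries.} The {\em itinerary} of an arc is the infinite sequence of letters read along its trail, starting from that arc.

Suppose that $C_1,\dots,C_{j-1}$ have been chosen. Their itineraries form a set $\mathcal I$ that is closed under the shift and has fewer than $2^n$ elements.

Take the trail and the site $w$ given by Step 1 for $K_j$, and let $L\leq2^n$ be the length of the trail. Cut it at every visit to $w$. This gives $d$ {\em excursions} from $w$ to $w$, of which $d/2$ begin with each letter. Arrange them in two ordered lists according to their first letter.

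Let $\beta\in\B^d$ have exactly $d/2$ ones. Concatenate the excursions by taking, at step $i$, the first unused excursion in list $\beta_i$. The result is a closed trail with the same arcs, so it is saturated. Let $\omega(\beta)\in\B^L$ be its word of letters. The map $\omega$ is injective. Indeed, if $\beta$ and $\beta'$ first differ at position $i$, then their first $i-1$ excursions coincide and the next letters differ.

Call $\beta$ {\em bad} if the infinite repetition $\omega(\beta)^\infty$ lies in $\mathcal I$, or if $\omega(\beta)$ is a power of a shorter word. By injectivity, fewer than $2^n$ strings are bad in the first way.

In the second case, $\omega(\beta)$ is a $q$-th power for some prime $q$ dividing $L$, and there are at most $n$ such primes. Given $q$, the word is determined by any prefix of length at least $L/2$, and also by any suffix of length at least $L/2$. Either the first $d/2$ excursions or the last $d/2$ excursions have total length at least $L/2$. The former are determined by the first half of $\beta$. The latter are determined by its second half, by reading both lists backwards. So each $q$ accounts for at most $2\cdot2^{d/2}$ strings.

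Using $n\leq d-m$, and $d^2\leq2^{d/2}$ for $d\geq16$, the number of bad strings is less than
$$2^n+2n\,2^{d/2}\leq\frac{2^d}{d}+\frac{2\cdot2^d}{d}\leq\binom{d}{d/2}.$$
For $d=16$ the last inequality reads $12288\leq12870$. For $d\geq32$ it follows from $\binom{d}{d/2}\geq2^d/\sqrt{2d}$.

Choose a string $\beta$ that is not bad, and let $C_j$ be its trail. The itineraries on $C_j$ are the $L$ shifts of $\omega(\beta)^\infty$. They are distinct because $\omega(\beta)$ is not a power of a shorter word. None of them lies in $\mathcal I$, since further shifting would put $\omega(\beta)^\infty$ in $\mathcal I$.

\smallskip
{\em Step 3: Some admissible map has exactly $C_1,\dots,C_s$ as its periodic orbits.}

Let $\mathcal T$ be the set of admissible maps that send every arc of every $C_j$ to the next arc of $C_j$. This set is nonempty. Indeed, all arcs of a $\Lambda$-fiber end at one site, and there are at most $d$ of them by (\ref{eq-count}). The prescribed values on the fiber are distinct arcs leaving that site. So they extend to an injection of the fiber into the $d$ arcs leaving it.

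The {\em height} of a site is its directed distance in $\Gamma$ to the set of sites of $C_1\cup\dots\cup C_s$. It is finite, because every site can reach some $K_j$. The height of a closed trail is the least height of its sites.

For $T\in\mathcal T$, call a periodic orbit {\em extra} if it is not one of the $C_j$. An extra orbit shares no arc with any $C_j$. By saturation it shares no site with them either, so its height is at least one. Choose $T\in\mathcal T$ that minimizes the sum of the heights of its extra orbits.

Suppose that $T$ has an extra orbit $D$. Let $w$ be a site of $D$ of least height, and let $\xi$ be an arc of $D$ leaving $w$. Let $\eta$ be an arc from $w$ to a site of smaller height. Then $\eta\notin D$. Neither $\xi$ nor $\eta$ lies on any $C_j$, since $w$ has positive height.

Let $\tau$ be the transposition of $\xi$ and $\eta$, and put $T'=\tau\circ T$. As $\xi$ and $\eta$ leave the same site, $T'$ is a closed-loop map. It is admissible, and it agrees with $T$ on every $C_j$. So $T'\in\mathcal T$.

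The maps $T$ and $T'$ have the same periodic orbits avoiding $\{\xi,\eta\}$. Under $T'$, the trajectory of $\xi$ follows $D$ once and then moves to $\eta$ instead of returning to $\xi$. Hence every periodic orbit of $T'$ that meets $\{\xi,\eta\}$ contains $\eta$. There is at most one such orbit, and its height is smaller than that of $D$.

Passing from $T$ to $T'$ thus removes $D$ and creates at most one orbit, of smaller height. This contradicts the choice of $T$. So $T$ has no extra orbit.

\smallskip
{\em Step 4: The closed loop $T$ is observable.}

Suppose that $x\neq x'$ produce the same output sequence. By (\ref{eq-admissible}) and induction, $T^k(x)\neq T^k(x')$ for all $k$. For large $k$ both states are periodic, so by Step 3 they are distinct arcs of $C_1\cup\dots\cup C_s$. The outputs determine the letters, so these arcs have the same itinerary. This contradicts Step 2.
\end{proof}

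\end{document}
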